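# The Cost of Global Maximization in Transmission Tomography with Background Events

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Background events make the penalized likelihood of transmission tomography nonconcave, and Ahn and Fessler left open how to find its global maximizer. We determine the cost of this task for data that follow the Poisson model, assuming a convex penalty, box constraints, and at least logarithmically many noise-equivalent counts per ray. The cost is governed by one number $\kappa$, roughly the effective number of image parameters times the largest variance of a reconstructed line integral. When $\kappa$ is below an absolute constant, a relaxed ordered subsets algorithm applied to a modified likelihood converges from every starting image to a global maximizer of the original objective. When $\kappa\le K$, an $\varepsilon$-optimal image can be found in time $(n/\varepsilon)^{O(1+K)}$, where $n$ bounds the dimensions and magnitudes of the problem. Both results hold with high probability for every nonnegative system matrix. Under the randomized exponential time hypothesis, the linear growth of the exponent in $K$ is optimal in the worst case. This lower bound holds for model-generated data, for any fixed positive background fraction, and for three parallel-beam views with a nonuniform blank scan.**

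## I. Introduction

Statistical reconstruction from transmission scans maximizes a penalized Poisson likelihood. Without background events this objective is concave, and globally convergent algorithms are known [1]. Scatter and random coincidences destroy the concavity. Monotonic algorithms remain available [2], as do incremental algorithms whose limit points are stationary [3], but a stationary point need not be the estimate one set out to compute. In their paper on relaxed ordered subsets (OS) algorithms, Ahn and Fessler [4] posed global maximization in this case as an open problem.

Later guarantees for nonlinear tomography have mostly concerned recovery of the true image. They assume Gaussian measurement vectors [5], [6] or restricted strong convexity [7], or they replace the likelihood by a monotone variational inequality [8]. Injectivity and complexity in the polychromatic model are studied in [9]. For other statistical models, global optimization is known to be tractable when the sample is large enough to give a unique local optimum [10] or local concavity around a good initializer [11]. For adversarial data, sums of sigmoidal functions are NP-hard to maximize [12], and exact algorithms for saturating losses have the dimension in their exponent [13]. We know of no earlier result that determines how the cost of global maximization depends on the dose.

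We give matching upper and lower bounds on the exponent of that cost, for Poisson data satisfying the count condition (4) below. The upper bounds build on an idea of [4], which is to modify the likelihood without moving its maximizer. At high dose one modification suffices (Theorem 1), even when there are exponentially many local maxima. At lower dose, we show that guessing $O(1+\kappa)$ line integrals reduces the problem to two concave ones (Theorem 2). The lower bound (Theorem 3) shows that the Poisson noise in a scan of an empty field can force the maximizer to solve a satisfiability problem.

## II. The Problem

### A. Penalized-Likelihood Image Reconstruction

The measurements are independent, with

$$y_i\sim\text{Poisson}\{b_ie^{-l_i(\mu^*)}+r_i\},\qquad l_i(\mu)=a_i'\mu,\qquad i=1,\dots,N. \tag{1}$$

Here $b_i>0$ is the blank scan, $r_i>0$ is the mean background, and $a_i'$ is the $i$th row of a nonnegative system matrix $A$. We choose the unit of length so that the largest entry of $A$ is 1. The true attenuation map $\mu^*$ lies in a known box $B=[0,U]^p$. The objective is

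$$\Phi(\mu)=\sum_{i=1}^N h_i(l_i(\mu))-\beta R(\mu),\qquad h_i(l)=y_i\log(b_ie^{-l}+r_i)-(b_ie^{-l}+r_i), \tag{2}$$

with $\beta\ge0$. We assume $R(\mu)=\frac12\mu'Q\mu+R_0(\mu)$, where $Q\succeq0$ and $R_0$ is convex, nonnegative and continuously differentiable. Either part may vanish. An *$\varepsilon$-maximizer* of a function is a point of $B$ at which the function is within $\varepsilon$ of its maximum over $B$.

The *size* $n\ge2$ is a given upper bound on $N$, $p$, $U$, $\beta$, $b_i$, $r_i$ and $\|Q\|$, and on $R$ and $\|\nabla R\|$ over $B$. Our algorithms use arithmetic and evaluations of elementary functions, $R$ and $\nabla R$. All tolerances in Theorem 2 are inverse polynomial, so finite precision suffices.

The letters $C,c$ denote positive constants that may change from line to line. In Sections II and III they are absolute.

### B. A Measure of Difficulty

Let $s_i=b_ie^{-l_i(\mu^*)}$. The noise-equivalent count of ray $i$ is $I_i=s_i^2/(s_i+r_i)$, and the Fisher information is $F=\sum_iI_ia_ia_i'$. With $G=F+\beta Q$ and $G^+$ its pseudoinverse, define

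$$d=\operatorname{tr}(G^+F),\qquad \sigma^2=\max_i a_i'G^+a_i,\qquad D=d+\beta R(\mu^*)+\log n,\qquad \kappa=D\sigma^2. \tag{3}$$

Thus $d\le\operatorname{rank}A$ is the effective number of parameters, and $\sigma^2\le1/\min_iI_i$ is the largest posterior variance of a line integral in the Gaussian approximation. Since $\sum_iI_ia_i'G^+a_i=d$, we have $\kappa\approx dD/\sum_iI_i$ when all line integrals are about equally well determined.

We assume throughout that, for a sufficiently large absolute constant $C_0$,

$$I_i\ge C_0\log n\quad\text{for all } i. \tag{4}$$

Write $|v|_A=\max_i|a_i'v|$. Each $a_i$ lies in the range of $G$, some $a_i$ has norm at least 1, and $\|G\|\le n^4$. Hence

$$|v|_A^2\le\sigma^2\,v'Gv,\qquad n^{-4}\le\sigma^2\le1. \tag{5}$$

### C. A Concave Modification

Put $\xi_i=y_i-s_i-r_i$, $u=l-l_i(\mu^*)$ and $t=s_ie^{-u}$. Dropping the index $i$, we have

$$\dot h(l)=\frac{t\,(t-s-\xi)}{t+r},\qquad \ddot h(l)=-\frac{t\,[\,t^2+r(2t-s-\xi)\,]}{(t+r)^2}. \tag{6}$$

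The bracket equals $(t+r)^2-yr$. So $h_i$ is concave to the left of a point $\tau_i$ and convex to its right, where $b_ie^{-\tau_i}+r_i=\sqrt{y_ir_i}$. We set $\tau_i=\infty$ if $y_i\le r_i$.

Let $\tilde h_i$ equal $h_i$ up to $\tau_i$ and follow the tangent line afterwards. Let $\tilde\Phi$ be (2) with $\tilde h_i$ in place of $h_i$. Then $\tilde\Phi$ is concave, is computable from the data, and satisfies $\tilde\Phi\le\Phi$.

Let $E$ be the event that $|\xi_i|\le s_i/100$ for all $i$, and put $g_i=\dot h_i(l_i(\mu^*))$.

**Lemma 1:** On $E$, the following hold for every $i$.

(a) $\ddot h_i\le-I_i/3$ for $|u|\le1/4$, and $\ddot h_i\le2I_i$ everywhere.

(b) $h_i-\tilde h_i$ vanishes for $u\le1/4$ and is $2I_i$-Lipschitz.

(c) $h_i(l)-h_i(l_i(\mu^*))$ is at most $g_iu-I_iu^2/6$ for $|u|\le1/8$, and at most $-I_i/800$ for $|u|>1/8$.

*Proof:* If $u\le1/4$, then $t\ge0.77s$, so the bracket in (6) is at least $s(t+r)/2$. Hence $\ddot h\le-st/(2(t+r))\le-I/3$. If $u\ge0$, both $\ddot h$ and $-\dot h$ are at most $(s+\xi)t/(t+r)\le2I$. This proves (a).

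Beyond $\tau$ we have $u>1/4$, so $-2I\le\dot h\le0$. This gives (b).

The first bound in (c) follows from (a). Since $|g|\le I/100$, that bound is at most $I(1/800-1/384)\le-I/800$ at $u=\pm1/8$. By (6), $h$ decreases as $|u|$ grows beyond $1/8$. ∎

For a global maximizer $\hat\mu$ of $\Phi$, define

$$\delta=\hat\mu-\mu^*,\qquad S=\{i:|a_i'\delta|>1/8\},\qquad W=\sum_{i\in S}I_i,\qquad F_S=\sum_{i\in S}I_ia_ia_i'.$$

The set $S$ consists of the rays that the maximizer fits badly. The next lemma limits their total weight.

**Lemma 2:** With probability at least $1-1/n$, the event $E$ holds and every global maximizer satisfies

$$W+\delta'(G-F_S)\delta\le CD. \tag{7}$$

*Proof:* The variables $z_i=g_i/\sqrt{I_i}=-\xi_i/\sqrt{s_i+r_i}$ have mean 0 and variance 1. The event $E$ says that $|z_i|\le\sqrt{I_i}/100$ for all $i$. Bernstein's inequality gives $\Pr(|z_i|>x)\le2e^{-x^2/3}$ for $x\le\sqrt{I_i}$. By (4),

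$$\sum_i\Pr\big(|z_i|>\sqrt{I_i}/100\big)\le1/(2n).$$

Let $\bar z_i=z_i$ if $|z_i|\le\sqrt{I_i}/100$, and $\bar z_i=0$ otherwise. These variables are independent and uniformly sub-Gaussian. By Cauchy–Schwarz and the last display, their mean vector has norm at most 1.

For a vector with independent, centered, uniformly sub-Gaussian entries, the Hanson–Wright inequality [14] bounds the deviation of a quadratic form $H$ from its mean by $C(\|H\|_F\sqrt x+\|H\|x)$, except with probability $2e^{-x}$. So if $0\preceq H\preceq\mathrm{Id}$, $\operatorname{tr}H\le d$ and $x\ge1$, then

$$\Pr\{\bar z'H\bar z>C(d+x)\}\le e^{-x}. \tag{8}$$

For each fixed set $S$, let $V$ have rows $\sqrt{I_i}\,a_i'$ for $i\notin S$ and zero rows otherwise. Then $G-F_S=V'V+\beta Q$. Put $H_S=V(G-F_S)^+V'$, so that $0\preceq H_S\preceq\mathrm{Id}$.

For $Y\succ0$, the function $\operatorname{tr}X(X+Y)^{-1}=p-\operatorname{tr}Y(X+Y)^{-1}$ is increasing in $X\succeq0$. Taking $Y=\beta Q+\theta\,\mathrm{Id}$ and letting $\theta\downarrow0$ shows that $\operatorname{tr}H_S\le d$.

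Apply (8) with $x=(2|S|+3)\log n$ and sum over $S$. With probability at least $1-1/n$, the event $E$ holds and

$$z'H_Sz\le C\big(d+(|S|+1)\log n\big)\quad\text{for all }S.$$

Now take $S$ from a global maximizer, and put $X^2=\delta'(G-F_S)\delta$. We have $R(\hat\mu)\ge\frac12\hat\mu'Q\hat\mu\ge\frac14\delta'Q\delta-R(\mu^*)$. So $\Phi(\hat\mu)\ge\Phi(\mu^*)$ and Lemma 1(c) give

$$\frac{X^2}{6}+\frac W{800}\le z'V\delta+2\beta R(\mu^*)\le\frac{X^2}{12}+3z'H_Sz+2\beta R(\mu^*).$$

By (4), $|S|\log n\le W/C_0$. For large $C_0$ this term can be absorbed on the left, which proves (7). ∎

## III. Algorithms for the Global Maximizer

### A. Relaxed OS-SPS on the Modified Likelihood

Partition the rays into $m$ subsets and fix a positive diagonal matrix $\Lambda$. In iteration $k$, visit the subsets $Z$ in a fixed order and update

$$\mu\leftarrow\mathcal P_B\Big(\mu+\alpha_k\Lambda\Big[\sum_{i\in Z}\dot{\tilde h}_i(l_i(\mu))\,a_i-\frac\beta m\nabla R(\mu)\Big]\Big), \tag{9}$$

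where $\mathcal P_B$ is the projection onto $B$. This is the relaxed OS-SPS (separable paraboloidal surrogates) algorithm of [4], applied to $\tilde\Phi$.

**Theorem 1:** There is an absolute constant $c_0>0$ with the following property. Suppose that (1) and (4) hold and $\kappa\le c_0$. Then, with probability at least $1-1/n$, the functions $\Phi$ and $\tilde\Phi$ have the same global maximizers over $B$. On this event, if $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then (9) converges from every starting image in $B$ to a global maximizer of $\Phi$.

*Proof:* Work on the event of Lemma 2, and suppose that some global maximizer has $S\neq\emptyset$. Choose $\theta\in(0,1)$ with $|\theta\delta|_A=1/8$. By (5) and (7),

$$\tfrac1{64}\le\sigma^2\theta^2\delta'G\delta\le\sigma^2\big(\tfrac W{64}+\delta'(G-F_S)\delta\big)\le C\kappa.$$

This is impossible when $c_0$ is small. So $S=\emptyset$, and Lemma 1(b) gives $\tilde\Phi(\hat\mu)=\Phi(\hat\mu)$ for every global maximizer. Since $\tilde\Phi\le\Phi$, the two functions have the same maximum and the same maximizers.

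In the variables $\Lambda^{-1/2}\mu$, (9) is the projected incremental gradient method on a box. For concave components with bounded gradients and the stated stepsizes, that method converges to a maximizer [15]. ∎

The hypothesis does not remove the local maxima of $\Phi$. For example, take $\mu^*=0$, $\beta=0$, $b_i=r_i=b$ and $U=\sqrt b/2$. Measure each pixel separately by two rays, with weights $1$ and $1/b$. With probability bounded away from zero, the second ray has $\xi\le-\sqrt b$. For large $b$, (6) then shows that the pixel's objective is increasing at $U$, although $U$ is not optimal. So there are typically $2^{\Omega(p)}$ local maxima, while $\kappa\to0$ as $b\to\infty$.

### B. Pinned Line Integrals

For larger $\kappa$, the maximizer may lie where some of the $h_i$ are convex. We restore concavity by guessing a few line integrals. Searching over a few nonconcave directions is a known device in quadratic programming [16]. Here those directions depend on the unknown maximizer, which must be located as well.

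A *pin* is a pair $(i,t)$ with $t\in[0,n^2]$, an interval containing every line integral over $B$. For a list $T$ of pins, with repetitions allowed, put

$$\Pi_T(\mu)=\frac{n^4}2\sum_{(i,t)\in T}(l_i(\mu)-t)^2 .$$

Given $K\ge\kappa$ and $\varepsilon\in(0,1]$, let $k=\lceil C(1+K)\rceil$ and $\eta=2^{-17}\varepsilon$. For every list of at most $k$ pins with values on a grid of spacing $\eta/(2kn^6)$, do the following.

1. Find an $\eta$-maximizer $\mu^{(1)}$ of the concave function $\tilde\Phi-\Pi_T$.
2. Let $\bar h_i$ equal $h_i$ on the window $|l-l_i(\mu^{(1)})|\le1/16$. Continue it on each side by the second-order Taylor polynomial at the endpoint. Let $\bar\Phi$ be (2) with $\bar h_i$ in place of $h_i$.
3. Run projected gradient ascent on $\bar\Phi-\Pi_T$ for a number of steps that yields an $\eta$-maximizer if this function is concave. Call the result $\mu^{(2)}$.

Return the candidate $\mu^{(2)}$ with the largest value of $\Phi$. The quadratic continuation in step 2 is the one used for emission data in [4].

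**Theorem 2:** Suppose that (1) and (4) hold and $\kappa\le K$. The algorithm runs in time $(n/\varepsilon)^{O(1+K)}$. With probability at least $1-1/n$, it returns an $\varepsilon$-maximizer of $\Phi$.

We first show that a few rays control all of $F_S$. This is a one-sided form of stable-rank sparsification [17], proved by the barrier method of [18]. We include the proof because we need equal, explicit weights.

**Lemma 3:** There is a list $T_0$ of at most $\lceil84W\sigma^2\rceil$ rays such that

$$28F_S\preceq G+\sigma^{-2}\sum_{i\in T_0}a_ia_i'.$$

*Proof:* Assume $S\ne\emptyset$, put $\omega=W\sigma^2$, and work on the range of $G$. We maintain a matrix $Y\succ0$ with $\operatorname{tr}(F_SY^{-1})\le\omega$. The starting matrix $Y=G$ qualifies.

Put $Y_1=Y-F_S/(3\omega)$. The eigenvalues $\lambda_j$ of $F_SY^{-1}$ lie in $[0,\omega]$, so $Y_1\succ0$. The eigenvalues of $F_SY_1^{-1}$ are

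$$\bar\lambda_j=\frac{\lambda_j}{1-\lambda_j/(3\omega)}\le\frac32\lambda_j.$$

The trace has therefore risen by $\sum_j\lambda_j\bar\lambda_j/(3\omega)\le\sum_j\bar\lambda_j^2/(3\omega)$.

By the Sherman–Morrison formula, adding $\sigma^{-2}a_ia_i'$ to $Y_1$ lowers the trace by

$$\frac{a_i'Y_1^{-1}F_SY_1^{-1}a_i}{\sigma^2+a_i'Y_1^{-1}a_i}.$$

Summed over $i\in S$ with weights $I_i$, the numerators give $\sum_j\bar\lambda_j^2$ and the denominators give $\omega+\sum_j\bar\lambda_j\le3\omega$. So some $i\in S$ undoes the rise. Append it to $T_0$, and replace $Y$ by $Y_1+\sigma^{-2}a_ia_i'$. After $\lceil84\omega\rceil$ steps, $Y\succ0$ gives the claim. ∎

*Proof of Theorem 2:* Work on the event of Lemma 2 and fix a global maximizer $\hat\mu$. Call a pin *exact* if $t=l_i(\hat\mu)$. We first consider lists $T$ of exact pins that include the rays of $T_0$. For these lists, $\Pi_T(\hat\mu)=0$.

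*Curvature.* Let $\Psi=\sum_i\psi_i(l_i)-\beta R-\Pi_T$. Suppose that, throughout a convex set $\Omega\subseteq B$,

$$\ddot\psi_i\le-I_i/3\quad(i\notin S),\qquad\ddot\psi_i\le2I_i\quad(i\in S). \tag{10}$$

By (5) and Lemma 3, the Hessian of $\Psi+\beta R_0$ is at most

$$-\tfrac13G+\tfrac73F_S-\sigma^{-2}\sum_{i\in T_0}a_ia_i'\preceq-\tfrac14G.$$

So $\Psi$ is concave on $\Omega$. If $\mu_0$ maximizes it there, (5) gives

$$\Psi(\mu)\le\Psi(\mu_0)-\frac{|\mu-\mu_0|_A^2}{8\sigma^2}\qquad(\mu\in\Omega). \tag{11}$$

*Choosing the remaining pins.* We use a greedy argument of the core-set type [19]. Take $\Omega=\{\mu\in B:|\mu-\hat\mu|_A\le1/8\}$ and $\Psi_T=\tilde\Phi-\Pi_T$. By Lemma 1, (10) holds on $\Omega$. Let $\mu_T$ maximize $\Psi_T$ over $\Omega$, with value $v(T)$. We claim that

$$\tilde\Phi(\hat\mu)\le v(T)\le\tilde\Phi(\hat\mu)+W/4. \tag{12}$$

The left inequality holds because $\hat\mu\in\Omega$. For the right one, put $e_i=h_i-\tilde h_i\ge0$. For $\mu\in\Omega$, the inequality $\Phi(\mu)\le\Phi(\hat\mu)$ and Lemma 1(b) give

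$$\tilde\Phi(\mu)-\tilde\Phi(\hat\mu)\le\sum_i\big[e_i(l_i(\hat\mu))-e_i(l_i(\mu))\big]\le\sum_{i\in S}2I_i\cdot\tfrac18 .$$

If some ray $i$ has $|l_i(\mu_T)-l_i(\hat\mu)|>1/64$, append its exact pin. By (11), the new objective at any $\mu\in\Omega$ is at most

$$v(T)-\frac{(l_i(\mu)-l_i(\mu_T))^2+(l_i(\mu)-l_i(\hat\mu))^2}{8\sigma^2}\le v(T)-\frac{2^{-16}}{\sigma^2}.$$

By (12), this happens at most $2^{14}W\sigma^2$ times. Since $W\sigma^2\le C\kappa$, we end with a list $T$ of at most $k$ pins for which $|\mu_T-\hat\mu|_A\le1/64$.

Rounding the pin values to the grid changes $\Pi_T$ by at most $\eta/2$ on $B$. It does not change any Hessian. So an $\eta$-maximizer for the rounded list is a $2\eta$-maximizer for the exact list. Consider the run of the algorithm on this rounded list.

*Step 1 locates the maximizer.* We have $\Psi_T(\mu^{(1)})\ge v(T)-2\eta$. By concavity, the same bound holds along the segment from $\mu_T$ to $\mu^{(1)}$.

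A point of that segment with $|\mu-\mu_T|_A=1/64$ would lie in $\Omega$. By (11) and $\sigma\le1$, its value would be at most $v(T)-2^{-15}<v(T)-2\eta$. So there is no such point, and $|\mu^{(1)}-\hat\mu|_A\le1/32$.

*Step 3 attains the maximum.* For $i\notin S$, the window of ray $i$ lies within $\frac18+\frac1{32}+\frac1{16}<\frac14$ of $l_i(\mu^*)$. The second derivative of $\bar h_i$ takes only values that $\ddot h_i$ takes in the window. So (10) holds on all of $B$ for $\Psi=\bar\Phi-\Pi_T$, and this function is concave.

Wherever $|\mu-\hat\mu|_A\le1/32$, we have $\Psi=\Phi-\Pi_T$. So $\hat\mu$ is a local maximizer of $\Psi$, and hence a global one. By (11), $|\mu^{(2)}-\hat\mu|_A^2\le16\eta<32^{-2}$. Therefore

$$\Phi(\mu^{(2)})\ge\Psi(\mu^{(2)})\ge\Phi(\hat\mu)-2\eta\ge\Phi(\hat\mu)-\varepsilon.$$

*Running time.* Since $\kappa\le3n^2$, we may assume $K\le3n^2$. There are then $(n/\varepsilon)^{O(k)}$ lists. On $E$, each subproblem has Lipschitz constant and diameter $n^{O(1)}$, so a fixed budget of $(n/\varepsilon)^{O(1)}$ projected gradient steps suffices. ∎

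## IV. A Matching Lower Bound

Fix rationals $\rho>0$ and $\beta\ge0$. We take $r_i=\rho b_i$, $\mu^*=0$ and $U=1$. The penalty is the first-order quadratic penalty on a square grid, so $0\le R(\mu)\le4\|\mu\|_2^2$. Each ray sums the pixels on a lattice line. We consider two classes of problems.

- **Class (i):** There are two views, rows and columns. The image is restricted to a prescribed support, and all $b_i$ are equal.
- **Class (ii):** The grid is unrestricted. The views are any fixed finite set of lattice directions that includes rows, columns and one diagonal direction. The $b_i$ take three values.

Constants may now depend on $\rho$, $\beta$ and the views. An algorithm *solves* a problem if it returns a 1-maximizer of $\Phi$ with probability at least $1/2$, taken over the data (1) and its own randomness.

The randomized exponential time hypothesis (cf. [20]) states that, for some $\epsilon_0>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\epsilon_0\nu})$.

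**Theorem 3:** The following hold for each of the two classes, restricted to problems satisfying (4).

(a) Let $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with running time polynomial in $n$ solves all problems with $\kappa\le N^\gamma$.

(b) Under the randomized exponential time hypothesis, there are $c,K_0>0$ such that, for every $K\ge K_0$, no randomized algorithm with running time $O(n^{cK})$ solves all problems with $\kappa\le K$.

The proof rests on two effects. Noise makes many rays prefer a little attenuation, and background makes the cost of an opaque ray finite. The maximizer therefore makes a few rows opaque in order to supply many columns, and choosing those rows is a covering problem. The splitting of variables into blocks follows [21]. The hardness of three-view discrete tomography [22] comes from binary pixel values, whereas our pixel values are continuous.

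### A. Construction

Take a 3-CNF formula with $\nu$ variables and $q$ clauses, and split the variables evenly into $k$ blocks. A *selector* is a block together with an assignment to its variables. Let $M$ be a large integer that is at least $q$ and at least the number of selectors. Put

$$b=M^{32},\qquad w=M^{30},\qquad L=C_1b,$$

where the positive integer $C_1$ is a constant chosen below. The grid has side $7kL$, with rows $u$ and columns $v$. All indices start at zero.

- Selector number $a$ of block $j$ occupies row $u=3Lj+aqw$. Note that $aqw<L$.
- The *band* of block $j$ consists of the columns $3Lj+L\le v<3Lj+2L$.
- The *band* of clause $j$ consists of the columns $6kL+jw\le v<6kL+(j+1)w$.

A selector *serves* the band of its own block and the band of each clause that it satisfies. A pixel is *open* if its row is a selector that serves the band containing its column. A diagonal, on which $v-u$ is constant, is *open* if it contains an open pixel.

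For class (i), the support is the set of open pixels, every blank scan value is $b$, and we put $J=b$.

For class (ii), call the open diagonals and all rays of any further views *auxiliary*. Selector rows and auxiliary rays have blank scan $b$. Band columns have blank scan $J=M^{48}$. All remaining rays are *closed* and have blank scan $M^{128}$.

No open pixel lies on a closed ray. Conversely, every pixel that is not open lies on a closed ray. This is clear unless the pixel is in a selector row and a band column. Those pixels fall into two cases.

- In a block band, they have $v-u<3kL$, and they are open exactly when $0<v-u<2L$.
- In a clause band, they have $v-u>3kL$. They lie on distinct diagonals, because selector rows are at least $qw$ apart.

So any such pixel that lies on an open diagonal is itself open.

In both classes $N\le Ckb\le CM^{33}$ and $I_i\ge b/(1+\rho)$. For large $M$ we may take $n=M^{130}$, and (4) holds. Also

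$$\kappa\le(N+\log n)(1+\rho)/b\le C_2k. \tag{13}$$

### B. The Noise

Put $\zeta_i=((1+\rho)b_i-y_i)/\sqrt{b_i}$ and $f_i(l)=h_i(l)-h_i(0)$. By (6),

$$f_i=\sqrt{b_i}\,\zeta_i\,\phi-b_i\chi,\qquad\dot\phi(l)=\frac{e^{-l}}{e^{-l}+\rho},\qquad\dot\chi(l)=(1-e^{-l})\dot\phi(l),$$

with $\phi(0)=\chi(0)=0$. Let $\chi_\infty\in(0,\infty)$ be the limit of $\chi$ at infinity. For $l\ge0$,

$$0\le\phi\le\min(l,C),\qquad c\min(l^2,1)\le\chi\le l^2/2,\qquad0\le\chi_\infty-\chi\le e^{-l}/\rho. \tag{14}$$

With probability tending to 1 as $M\to\infty$, the following both hold:

- $|\zeta_i|\le M$ for all $i$.
- In each band, at least a tenth of the columns have $\zeta_i\ge1$.

The first statement follows from Bernstein's inequality. For the second, the central limit theorem gives $\Pr(\zeta_i\ge1)\ge0.15$ for large $M$, and Hoeffding's inequality applies to each of the at most $2M$ bands. We assume both statements from now on.

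For a band column $v$, let $t_v$ maximize $f_v$ over $[0,\infty)$. Then $1-e^{-t_v}=\max(\zeta_v,0)/\sqrt J$, so $t_v\le2M/\sqrt J$. If $\zeta_v\ge1$, then

$$f_v(t_v)\ge\int_0^{1/\sqrt J}\dot\phi(l)(\sqrt J-Jl)\,dl\ge\frac1{2(1+3\rho)}.$$

The *value* of a band is the sum of $f_v(t_v)\ge0$ over its columns. It is at least $c_1$ times the width of the band, where $c_1=1/(20(1+3\rho))$. Choose $C_1$ with $c_1C_1\ge2\chi_\infty$. Each block band then has value at least $2b\chi_\infty$, and each clause band has value at least $c_1w$.

Let $\Gamma$ be the total value of all bands. Let $\Theta(\mu)$ be the sum of $f_i(l_i(\mu))$ over the selector rows and band columns.

Suppose that the formula is satisfiable, and choose the $k$ selectors of a satisfying assignment. Together they serve every band. Define an image $\mu^\sharp\in B$ by placing $t_v$, for each band column $v$, on one open pixel of that column in a chosen row. By (14),

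$$\Theta(\mu^\sharp)\ge\Gamma-kb\chi_\infty-CM^{18}. \tag{15}$$

### C. Decoding

Write $\mu=\mu^o+\mu^c$, where $\mu^o$ is the part of $\mu$ on the open pixels. Call a selector *dark* if its row sum in $\mu^o$ is at least $M$.

**Lemma 4:** Suppose that the formula is satisfiable, the noise is as above, and $M$ is large. Then every 1-maximizer $\mu$ of $\Phi$ has exactly one dark selector per block, and these selectors form a satisfying assignment.

*Proof:* We first show that

$$\Theta(\mu^o)\ge\Theta(\mu^\sharp)-CM^{28}. \tag{16}$$

In class (i), $\mu=\mu^o$ and $\Phi-\Phi(0)=\Theta-\beta R$. Since $R\ge0$ and $R(\mu^\sharp)\le CNM^2/J\le CM^3$, (16) follows.

In class (ii), (14) gives $\phi^2\le C\chi$, and hence $f_i\le CM^2-b_i\chi/2$. From $\Phi(\mu)\ge\Phi(0)-1$ we obtain

$$\sum_ib_i\chi(l_i(\mu))\le CM^{35}.$$

So every ray with $b_i\ge M^{48}$ has $l_i(\mu)\le1$, and the sum of $b_il_i(\mu)^2$ over these rays is at most $CM^{35}$. Apply Cauchy–Schwarz to the columns, and then to the closed rays. This gives

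$$\|\mu\|_1\le CM^{10},\qquad\|\mu^c\|_1\le CM^{-30}.$$

Now compare $\mu^c+\mu^o$ with the feasible image $\mu^c+\mu^\sharp$.

- The closed rays contribute equally to both images.
- All other rays have $|\dot f_i|\le2J$. Deleting $\mu^c$ from either image changes their total contribution by at most $CJ\|\mu^c\|_1\le CM^{18}$.
- At $\mu^o$, the auxiliary rays contribute at most $CM\sqrt b\,\|\mu\|_1\le CM^{27}$.
- An auxiliary ray meets each row at most once, so $l_i(\mu^\sharp)\le2kM/\sqrt J\le2M^{-22}$. By (14), these rays contribute at least $-CNM^{-5}\ge-CM^{28}$ at $\mu^\sharp$.
- The penalties satisfy $R(\mu)\ge0$ and $R(\mu^c+\mu^\sharp)\le C$.

Thus $\Phi(\mu)\ge\Phi(\mu^c+\mu^\sharp)-1$ implies (16).

Next we bound $\Theta(\mu^o)$ from above in both classes. Let $m$ be the number of dark selectors, and let $\Gamma_0$ be the total value of the bands that no dark selector serves.

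Those bands receive total mass at most $M^2$. Since $f_v(l)\le M\sqrt J\,l$, they contribute at most $M^3\sqrt J\le M^{27}$. The other bands contribute at most $\Gamma-\Gamma_0$. By (14), the selector rows contribute at most $-mb\chi_\infty+CM^{18}$. Comparing with (15) and (16) gives

$$\Gamma_0+(m-k)b\chi_\infty\le CM^{28}.$$

Suppose that $e$ blocks have no dark selector, and that $e'$ clauses are satisfied by no dark selector. Then $m\ge k-e$ and $\Gamma_0\ge2eb\chi_\infty+e'c_1w$. Hence

$$e\,b\chi_\infty+(m-k+e)\,b\chi_\infty+e'c_1w\le CM^{28}.$$

The three coefficients $e$, $m-k+e$ and $e'$ are nonnegative integers, and $b\ge w=M^{30}$. For large $M$ they all vanish. ∎

*Proof of Theorem 3:* Given a formula, build the problem and sample the data (1), with total variation error $o(1)$. This takes time $O(M^C)$. Run the assumed algorithm, read off the dark selectors, and accept only if they form a satisfying assignment.

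An unsatisfiable formula is never accepted. By Lemma 4, a satisfiable formula is accepted with probability at least $1/2-o(1)$, which repetition amplifies.

For (a), take $k=\nu$, so that there are $2\nu$ selectors. Take $M$ to be a sufficiently large polynomial in $\nu+q$. Since $N\ge M$, (13) gives $\kappa\le N^\gamma$. A polynomial-time algorithm would therefore put 3-SAT in RP.

For (b), take $k=\lfloor K/C_2\rfloor$, so that $\kappa\le K$ and $K\le2C_2k$ when $K$ is large. For this fixed $k$ we can take $M=O(2^{\nu/k})$. The total time is

$$O\big(M^C+M^{130cK}\big)=O\big(2^{(C/k+260cC_2)\nu}\big).$$

This contradicts the hypothesis when $c$ is small and $K_0$ is large. ∎

## V. Discussion

Under the count condition (4) and the randomized exponential time hypothesis, the best possible exponent for finding a 1-maximizer on problems with $\kappa\le K$ grows linearly in $K$. When $\kappa$ is small, the nonconcavity noted in [4] is removed by holding each derivative $\dot h_i$ constant beyond its inflection point. This adds essentially nothing to the cost of an OS iteration.

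The constants in our proofs are conservative, and we have not tested the algorithms numerically. The enumeration in Theorem 2 serves to identify the exponent and is not proposed as a practical method.

Theorem 3 is a worst-case statement over scanners with a given bound on $\kappa$. It does not say that every scanner with large $\kappa$ is hard. In the hard problems the true image is zero, and the maximizer consists essentially of streaks that fit the noise. The difficulty thus lies in optimizing the likelihood and need not extend to estimating the image.

Two cases remain open. The first is an upper bound when some rays are too starved of photons to satisfy (4). The second is whether an unrestricted grid with densely sampled views and a uniform blank scan admits a smaller exponent than Theorem 2 provides.
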